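# Convergence of the IGO-Flow of Isotropic Gaussian Distributions on Generic Smooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information geometric optimization (IGO) flow is a continuous time model of rank-based evolution strategies. For isotropic Gaussian distributions it is known to converge globally on convex quadratic functions, and locally near non-degenerate minima. We prove global convergence without convexity. Let f be any smooth function that is bounded below, possibly multimodal, and add to it almost any convex quadratic function, however small. Then, under truncation selection with quantile below 1/2, almost every trajectory converges linearly to the Dirac peak over a local minimum. In dimension at least two this fails for every weight function that is not a truncation, even on unimodal problems. For arbitrary weights we prove that all trajectories converge to the optimum of a twice continuously differentiable star-unimodal function if and only if the step size does not shrink on linear functions.

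## 1 Introduction

Non-elitist evolution strategies (ESs) are mostly applied to non-convex problems, yet their convergence theory is either local or tied to special landscapes. The IGO flow [11] describes these algorithms in the limit of large populations and small learning rates. Even in this limit there are three possible ways to fail: the search distribution may collapse on a slope, collapse on a saddle point, or never collapse at all.

Glasmachers [4] proved that all trajectories of the flow of isotropic Gaussians converge on convex quadratic functions, provided that the step size grows on linear functions. He proposed the class of all smooth unimodal problems as a long-term goal. Akimoto, Auger and Hansen [1] obtained the quadratic result for Lipschitz weights, together with local convergence near non-degenerate minima. For step size adaptive ESs with recombination, later work covers scaling-invariant functions [12] and starting points near a non-degenerate minimum [3]. The discrete time analysis of IGO with full covariance matrix in [8] concerns convex quadratic functions. Global results on general non-convex functions [5,7], and results on saddle points [6], exist for the elitist (1+1)-ES. They use the fact that its fitness never gets worse.

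The present paper establishes three global results.

- Theorem 1 extends the theorem of [4] to all star-unimodal functions. These include all differentiable convex functions with a unique minimum. The theorem also gives the exact condition on the weights.
- Theorem 2 is the main result. Under truncation selection, almost every trajectory on a generic smooth coercive function converges linearly to a local minimum. Neither unimodality nor a good starting point is required.
- Theorem 3 shows that "almost every trajectory" cannot be improved to "every trajectory", and that no other weight function can replace truncation. Both statements hold already for unimodal functions.

The goal proposed in [4] is therefore unattainable for all trajectories. Its generic version holds precisely for truncation selection (Corollary 1).

## 2 The Information Geometric Optimization Flow

We minimize a Borel function $f:\mathbb R^d\to\mathbb R$. It is always assumed to be *diffuse*, which means that its level sets are Lebesgue null sets. *Smooth* means $C^\infty$, and *coercive* means $f(x)\to\infty$ as $|x|\to\infty$. The constants $c,C>0$ in estimates may change from line to line.

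For $\theta=(\mu,\sigma)\in\Theta=\mathbb R^d\times(0,\infty)$ let $P_\theta=\mathcal N(\mu,\sigma^2I)$, with density $p_\theta$. The boundary point $(x,0)$ stands for the Dirac peak over $x$. Let $z$ be a standard normal vector, with law $\gamma$. Put $u(\theta,y)=P_\theta(f<y)$. For $q\in(0,1)$ let $Q_q(\theta)$ be the smallest $y$ with $u(\theta,y)=q$. If $f$ is continuous, then $u$ is strictly increasing in $y$ where $0<u<1$, so this solution is unique and continuous in $\theta$.

The weight function $w:[0,1]\to\mathbb R$ is non-increasing, and not constant on $(0,1)$. With $W=w\big(u(\theta,f(\mu+\sigma z))\big)$, the IGO flow $\phi^t$ is defined by

$$\dot\theta=V(\theta)=\sigma\,\mathbb E[W\,T(z)],\qquad T(z)=\big(z,\ \eta(|z|^2-d)\big).\tag{1}$$

The constant is $\eta=1/(4d)$ in [4] and $\eta=1/(2d)$ in [1]. We allow every $\eta>0$. The flow commutes with translations, rotations and scalings of the search space. It is unchanged by strictly increasing transformations of $f$, so all results extend to such transformations.

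As in [4, Lemma 1], we decompose $w$ into indicator functions. Let $g=-dw$, a finite non-zero measure on $(0,1)$. We speak of *truncation selection* if $g$ is concentrated at a single point $q$, as for $w=\mathbf 1_{[0,q]}$. For a diffuse function $F$ let $K_q(F)$ be a sub-level set of $\gamma$-measure $q$, and define

$$\big(A(F),B(F)\big)=\int\mathbb E\big[\mathbf 1_{K_q(F)}(z)\,T(z)\big]\,dg(q)\in\mathbb R^d\times\mathbb R .$$

We write $A(\theta),B(\theta)$ when $F(z)=f(\mu+\sigma z)$. Since $\mathbb E\,T=0$, equation (1) reads

$$\dot\mu=\sigma A(\theta),\qquad\dot\sigma=\sigma B(\theta).\tag{2}$$

Equip $\mathbb R^{d+1}$ with the inner product $\langle\theta,\theta'\rangle=\mu^T\mu'+\sigma\sigma'/\eta$ and its norm $\|\cdot\|$. The associated gradient is $\operatorname{grad}=\Lambda\nabla_\theta$, where $\Lambda=\operatorname{diag}(1,\dots,1,\eta)$. Differentiating $p_\theta$ gives

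$$V(\theta)=\sigma^2\int(\operatorname{grad}u)\big(\theta,Q_q(\theta)\big)\,dg(q),\tag{3}$$

where the gradient acts on the first argument only. It also gives the classical heat equation

$$\partial_\sigma p_\theta=\sigma\,\Delta_\mu p_\theta .\tag{4}$$

A trajectory converges *linearly* if its distance to the limit lies between two decaying exponential functions of $t$.

## 3 Analysis of the IGO Flow

Two lemmas are used throughout. The first concerns the regularity of $V$. Let $\omega(s)=s\log(e/s)$ on $[0,1]$ and $\omega(s)=1$ for $s>1$. This function is concave and non-decreasing.

**Lemma 1.** *(a) It holds $|A|,|B|\le M$, and locally in $\Theta$ it holds $|V(\theta)-V(\theta')|\le C\omega(|\theta-\theta'|)$. Both bounds are uniform in $f$. Equation (1) defines a continuous flow for all $t\in\mathbb R$. For truncation selection and continuous coercive $f$, the maps $\phi^t$ are locally Lipschitz.*

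*(b) Let $F,F',F_n$ be diffuse. If $F_n\to F$ pointwise, then $A(F_n)\to A(F)$ and $B(F_n)\to B(F)$. If $\gamma(\{F<y\}\triangle\{F'<y\})\le\varepsilon$ for all $y$, then $|B(F)-B(F')|\le C\omega(\varepsilon)$.*

*Proof.* For a set $D$ of positive measure, Jensen's inequality gives $\exp\mathbb E[|z|^2/4\mid D]\le2^{d/2}/\gamma(D)$. Hence

$$\mathbb E[\mathbf 1_D|T|]\le C\omega(\gamma(D)).\tag{5}$$

(a) The bound $M$ follows from (5). The first two $\theta$-derivatives of $P_\theta(K)$ are locally bounded, uniformly in $K$. The sets $K=\{f<Q_q(\theta)\}$ and $K'=\{f<Q_q(\theta')\}$ are nested, so

$$P_\theta(K\triangle K')=|P_{\theta'}(K')-P_\theta(K')|\le C|\theta-\theta'|.$$

Now (3) and (5) give the modulus of continuity. Osgood's criterion yields uniqueness, and $|\dot\mu|,|\dot\sigma|\le M\sigma$ yields existence for all times.

For truncation selection and continuous coercive $f$, the sets $K,K'$ stay in a bounded set as $\theta,\theta'$ vary locally. There $\nabla_\theta\log p_\theta$ is bounded, so $\omega(s)$ can be replaced by $s$.

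(b) Write $K_q(F)=\{F<y\}$ and $\delta=\gamma(\{F<y\}\triangle\{F'<y\})$. The sets $\{F'<y\}$ and $K_q(F')$ are nested, and their measures differ by at most $\delta$. Thus $\gamma(K_q(F)\triangle K_q(F'))\le2\delta$. Both claims follow from (5), the first by dominated convergence. ■

The second lemma computes the radial component of the integrand in (3).

**Lemma 2.** *Suppose that, up to a null set, $K=\{rv:|v|=1,\ 0\le r<\rho(v)\}$ with $\rho$ measurable and $0\le\rho\le\infty$. Then*

$$\langle\theta,\operatorname{grad}P_\theta(K)\rangle=-\int_{\{0<\rho<\infty\}}\rho(v)^d\,p_\theta(\rho(v)v)\,dv .$$

*This is zero if $K$ is a cone. It is negative if $\rho>0$ everywhere and $P_\theta(K)<1$.*

*Proof.* The left side is the derivative at $\lambda=1$ of

$$P_{\lambda\theta}(K)=P_\theta(K/\lambda)=\int\!\!\int_0^{\rho(v)/\lambda}p_\theta(rv)\,r^{d-1}\,dr\,dv .$$

We may differentiate under the outer integral because $r^dp_\theta(rv)$ is bounded. ■

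### 3.1 Locally Linear and Locally Quadratic Objective Functions

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $F(z)=v^Tz$ with $|v|=1$, direct integration gives $A(F)=-c_wv$ and $B(F)=L$, where

$$c_w=\int\varphi(\Phi^{-1}(q))\,dg(q)>0,\qquad L=-\eta\int\Phi^{-1}(q)\,\varphi(\Phi^{-1}(q))\,dg(q).$$

The assumption of [4] and [1] is $L>0$. For truncation selection it means $q<1/2$.

The next two lemmas compare $f$ with its Taylor polynomials. This idea is taken from [1,4]. It is also used, together with the normalized mean $\mu/\sigma$, in [3].

**Lemma 3.** *Let $f$ be $C^1$ near $x_0$, with $\nabla f(x_0)\ne0$.*

*(a) As $\theta\to(x_0,0)$, it holds $A(\theta)\to-c_w\nabla f(x_0)/|\nabla f(x_0)|$ and $B(\theta)\to L$. If $f$ is $C^2$ near $x_0$, then $|B(\theta)-L|\le C\omega(\sigma)$ near $(x_0,0)$.*

*(b) If $L>0$, no trajectory with $\sigma(t)\to0$ accumulates at $(x_0,0)$.*

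*(c) If $L<0$, trajectories starting sufficiently close to $(x_0,0)$ stay in any prescribed neighborhood of this point.*

*Proof.* (a) For the limits, apply Lemma 1(b) to

$$F(z)=\frac{f(\mu+\sigma z)-f(\mu)}{\sigma|\nabla f(\mu)|}.$$

In the $C^2$ case, rotate so that $\nabla f(\mu)$ points along the first axis. Then $|F(z)-z_1|\le C\sigma|z|^2$ for $|z|\le r/\sigma$, with a fixed $r>0$. Hence

$$\{F<y\}\triangle\{z_1<y\}\subset\{|z|>r/\sigma\}\cup\{|z_1-y|\le C\sigma|z|^2\}.$$

The first set has measure $O(\sigma)$. In the shell $k-1\le|z|<k$, the second has volume at most $2C\sigma k^2(2k)^{d-1}$, and the density is at most $e^{-(k-1)^2/2}$. Summing over $k$ gives $O(\sigma)$, uniformly in $y$. Lemma 1(b) applies.

(b), (c) Choose $r$ such that $|B-L|\le|L|/2$ in the box $\{|\mu-x_0|<r,\ \sigma<r\}$. In this box $\sigma$ is monotone and $|\dot\mu|\le(2M/|L|)\,|\dot\sigma|$. This proves (c).

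For $L>0$ the step size grows exponentially in the box, so every trajectory leaves it. If it starts with $|\mu-x_0|<r/2$, it leaves with $\sigma\ge\min\{r,rL/(4M)\}$. This proves (b). ■

Suppose that $f$ is $C^2$ near the origin, with $\nabla f(0)=0$ and non-singular Hessian $H$. Quantities belonging to $f^0(x)=x^THx/2$ carry the superscript $0$. The field $V^0$ is homogeneous of degree one. Along its trajectories, $a=\mu/\sigma$ solves

$$\dot a=G(a):=A^0(a,1)-B^0(a,1)\,a .$$

**Lemma 4.** *In this situation let $L>0$, and let a trajectory for $f$ converge to $(0,0)$. Then $a(t)$ is bounded and $V(\theta)/\sigma=V^0(a,1)+o(1)$. In particular $\dot a=G(a)+o(1)$. If $H$ is positive definite, the convergence is linear.*

*Proof.* If $\theta_n\to0$ and $|\mu_n|/\sigma_n\to\infty$, then for each $z$

$$\frac{f(\mu_n+\sigma_nz)-f(\mu_n)}{\sigma_n|\mu_n|}=\frac{z^TH\mu_n}{|\mu_n|}+o(1).$$

Every subsequence has a further subsequence that converges to a non-zero linear function. So $B(\theta_n)\to L$ by Lemma 1(b). Thus $B\ge L/2$ whenever $\theta$ is small and $|a|$ is large. Since $\dot a=A-Ba$ and $|A|\le M$, the curve $a(t)$ is bounded.

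As $(a,\sigma)\to(a_0,0)$, the function $(f(\sigma(a+z))-f(0))/\sigma^2$ tends pointwise to $f^0(a_0+z)$. Lemma 1(b) gives $V(\sigma a,\sigma)/\sigma\to V^0(a,1)$, uniformly for bounded $a$. Consequently

$$\frac d{dt}\log\|\theta\|=\frac{\langle(a,1),V^0(a,1)\rangle}{\|(a,1)\|^2}+o(1).$$

For positive definite $H$ the fraction is negative by (3) and Lemma 2. It is continuous, hence at most $-c$ for bounded $a$. This gives the exponential upper bound. The lower bound follows from $\dot\sigma\ge-M\sigma$. ■

### 3.2 Star-Unimodal Objective Functions

We call $f$ *star-unimodal* with optimum $x^*$ if it is continuous, is $C^1$ on $\mathbb R^d\setminus\{x^*\}$, and satisfies

$$(x-x^*)^T\nabla f(x)>0\qquad\text{for all }x\neq x^* .$$

Every differentiable convex function with a unique minimum qualifies. In general the sub-level sets need not be convex, bounded, or similar to each other.

**Theorem 1.** *Let $f$ be star-unimodal with optimum $x^*$, and let $w$ be any weight function.*

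*(a) If $L>0$, all trajectories converge to $(x^*,0)$. The convergence is linear if $f$ is $C^2$ near $x^*$ with positive definite Hessian.*

*(b) If $f$ is $C^2$ on $\mathbb R^d\setminus\{x^*\}$, then all trajectories converge to $(x^*,0)$ if and only if $L\ge0$.*

The proof uses the Lyapunov function $|\mu-x^*|^2+\sigma^2/\eta$. The function $|\mu-x^*|^2+d\sigma^2$ was used for quadratic problems in [1]. The coefficient $1/\eta$ is what makes Lemma 2 applicable.

*Proof.* Let $x^*=0$. The function $f$ increases strictly along rays. So it is diffuse, and Lemma 2 applies to each set $\{f<Q_q(\theta)\}$, with $\rho>0$. By (3) it holds $\langle\theta,V(\theta)\rangle<0$ on $\Theta$.

Thus $\|\theta(t)\|$ decreases strictly to a limit $R$. There is no accumulation point in $\Theta$, because the trajectory through such a point would have constant norm. Hence $\sigma\to0$ and $|\mu|\to R$.

For $L>0$, Lemma 3(b) forces $R=0$, and Lemma 4 gives the rate. For $L<0$, Lemma 3(c) provides trajectories that stay away from the optimum.

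Let $L=0$ and suppose $R>0$. By Lemma 3(a) and compactness of the sphere of radius $R$, we have $\mu^TA\le-c$ and $|B|\le C\omega(\sigma)$ for large $t$. The first inequality gives $\frac d{dt}|\mu|^2\le-2c\sigma$, so $\int^\infty\sigma\,dt<\infty$. The second gives

$$\Big|\frac d{dt}\log\log\frac e\sigma\Big|\le C\sigma .$$

So $\log\log(e/\sigma)$ stays bounded, which contradicts $\sigma\to0$. ■

### 3.3 Truncation Selection and Indefinite Quadratic Objective Functions

**Assumption.** In Sections 3.3 and 3.4 we use truncation selection with $q<1/2$. After rescaling time, $w=\mathbf 1_{[0,q]}$. We write $Q=Q_q$.

The following property is due to Ollivier et al. [11]. We include its short proof.

**Lemma 5.** *For continuous $f$, the quantile $Q$ decreases strictly along every non-stationary trajectory.*

*Proof.* Fix $t$ and $y=Q(\theta(t))$. By (3), the function $s\mapsto u(\theta(s),y)$ has derivative $\sigma^2\|\operatorname{grad}u\|^2>0$ at $s=t$. So $Q(\theta(s))<y$ for all $s>t$ close to $t$. This holds for every $t$, and $Q$ is continuous. ■

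Call a symmetric matrix $H$ *admissible* if its eigenvalues are simple and non-zero, and $\gamma(z^THz<0)\ne q$. The next lemma shows that a trajectory can approach a critical point with such a Hessian only along finitely many directions.

**Lemma 6.** *Let $H=\operatorname{diag}(h_1,\dots,h_d)$ be admissible.*

*(a) It holds $A^0_i(a,1)=-\alpha_i(a)\,a_i$ with continuous functions $\alpha_i$. The numbers $\alpha_1(a),\dots,\alpha_d(a)$ are distinct, and $\alpha_i(a)$ has the sign of $h_i$.*

*(b) The field $G$ has finitely many zeros. At each zero $a$, the level $y=Q^0(a,1)$ satisfies $y\ne0$ and $\partial_yu^0((a,1),y)>0$.*

*(c) Every bounded curve with $\dot a=G(a)+o(1)$ converges to a zero of $G$.*

*Proof.* (a) Let $X\sim\mathcal N(m,1)$, and let $E$ be an independent standard exponential variable. We use the classical identity

$$\mathbb E[X\psi(X^2/2)]=m\,\mathbb E\,\psi(X^2/2+E)$$

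for bounded Borel $\psi$. For $\psi(t)=e^{-st}$ both sides equal $\frac m{1+s}\mathbb E\,e^{-sX^2/2}$, and the general case follows from uniqueness of Laplace transforms.

Apply the identity to $X=a_i+z_i$, conditionally on the other coordinates. This gives the formula in (a), with

$$\alpha_i(a)=q-\Pr\big(f^0(a+z)+h_iE<Q^0(a,1)\big).$$

The function $h\mapsto q-\Pr(f^0(a+z)+hE<Q^0(a,1))$ is strictly increasing and vanishes at $h=0$. The claims follow.

(b) For $y\ne0$ it holds $u^0(\theta,y)=u^0(\theta/\sqrt{|y|},\operatorname{sign}y)$. The Gaussian measure of a fixed set is real analytic in $\theta$. Hence $u^0$ is analytic for $y\neq0$, and

$$\langle\theta,\operatorname{grad}u^0\rangle+2y\,\partial_yu^0=0 .$$

Let $0<u^0<1$. For $y>0$, Lemma 2 shows that the first term is negative. For $y<0$, Lemma 2 applied to the complement of the sub-level set shows that it is positive. In both cases $\partial_yu^0>0$. On the set $\{Q^0\ne0\}$, the functions $Q^0$ and $V^0$ are therefore analytic, and

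$$V^0=-\nu\operatorname{grad}Q^0,\qquad\nu=\sigma^2\partial_yu^0>0.\tag{6}$$

Now let $G(a)=0$ and $\theta=(a,1)$. This means $V^0(\theta)=B^0\theta$, or equivalently

$$(\alpha_i+B^0)\,a_i=0\quad\text{for all }i.\tag{7}$$

By (a), the point $a$ lies on a coordinate axis. Suppose $Q^0(\theta)=0$. Then the sub-level set is a cone, and Lemma 2 gives $B^0\|\theta\|^2=0$. By (7) it follows that $a=0$. This means $\gamma(z^THz<0)=q$, which is excluded.

So $G$ is analytic near each of its zeros. The accumulation points of the zeros on a given axis thus form an open and closed subset of this axis. The zeros are bounded, because $|A^0|\le M$ and $B^0(a,1)\to L>0$ as $|a|\to\infty$, as in the proof of Lemma 4. Hence there are no accumulation points, and the zeros are finite in number.

(c) The ratio $\ell=Q^0(\theta)/\|\theta\|^2$ is a continuous function of $a=\mu/\sigma$. Where $Q^0\ne0$, equation (6) and Euler's relation $\langle\theta,\operatorname{grad}Q^0\rangle=2Q^0$ give, along trajectories of $V^0$,

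$$\dot\ell=-\frac\nu{\|\theta\|^2}\left(\|\operatorname{grad}Q^0\|^2-\frac{\langle\theta,\operatorname{grad}Q^0\rangle^2}{\|\theta\|^2}\right).$$

This is negative unless $G(a)=0$. By Lemma 1(a), solutions of $\dot a=G(a)$ are unique, so they all come from trajectories of $V^0$. On a non-constant solution, $Q^0$ vanishes at most once by Lemma 5. Hence $\ell$ decreases strictly along every non-constant solution.

We conclude with a standard argument for asymptotically autonomous equations. Let $a(t)$ be the given curve. For $t_n\to\infty$, a subsequence of $a(t_n+\cdot)$ converges locally uniformly to a solution of $\dot a=G(a)$.

Suppose that $\ell(a(t))$ does not converge. Choose $l<l'$ strictly between its lower and upper limit, such that $l$ is not the value of $\ell$ at a zero of $G$. The function $\ell(a(t))$ is uniformly continuous and crosses $[l,l']$ upwards infinitely often. So there are $t_n\to\infty$ and $\delta>0$ with $\ell(a(t_n))=l$ and $\ell(a(t))\ge l$ on $[t_n,t_n+\delta]$. A limit solution is then non-constant, but $\ell$ fails to decrease strictly along it. This is a contradiction.

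So $\ell(a(t))$ converges, and all limit solutions are constant. The accumulation points of $a(t)$ form a connected set of zeros of $G$, which is a single point. ■

### 3.4 Generic Smooth Objective Functions

A smooth coercive function $f$ is called *regular* (for the given $q$) if it has the following properties.

- **(R1)** The Hessian of $f$ at every critical point is admissible.
- **(R2)** At every zero $\theta\in\Theta$ of $V$, the level $y=Q(\theta)$ is a regular value of $f$.
- **(R3)** At every such zero, the matrix $\nabla^2_\theta u(\theta,y)$ is non-singular.

By (R1) the critical points are isolated, so $f$ is diffuse. None of these conditions says anything about stability.

For positive definite $S$ and $b\in\mathbb R^d$ put

$$f_{S,b}(x)=f(x)+x^TSx+b^Tx .$$

**Lemma 7.** *Let $f$ be smooth and bounded below, not necessarily diffuse. Then $f_{S,b}$ is regular for Lebesgue almost every $(S,b)$.*

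*Proof.* We use Sard's theorem and the following standard fact. Let $k(\lambda,x)$ be smooth, with $x$ in a manifold with boundary. Suppose that the sets $\{k(\lambda,\cdot)\le0\}$ stay in a compact set as $\lambda$ varies locally. Suppose also that $0$ is a regular value of $k(\lambda,\cdot)$ and of its restriction to the boundary. Then, for smooth $\rho$, the integral $\int_{k<0}\rho(\theta,x)\,dx$ is smooth in $(\theta,\lambda)$, and

$$\partial_\lambda\int_{k<0}\rho=-\int_{k=0}\rho\,\frac{\partial_\lambda k}{|\nabla_xk|}.\tag{8}$$

This is seen by using $k$ as a local coordinate.

All functions $f_{S,b}$ are coercive. A point $\xi$ is critical for $f_{S,b}$ exactly if $b=-\nabla f(\xi)-2S\xi$. The resulting map $(S,\xi)\mapsto(S,b)$ is smooth and sends null sets to null sets. For (R1) and (R2) it therefore suffices to show that the offending pairs $(S,\xi)$ form a null set.

The exceptional sets below are Borel sets. By Fubini's theorem we may restrict $S$ to a half-line $S=S_0+sI$, $s>0$, where $S_0$ is positive semidefinite and singular. Put $f_1=f+x^TS_0x$, which is bounded below.

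*Property (R1).* For fixed $\xi$, the Hessian $H=\nabla^2f(\xi)+2S$ has simple non-zero eigenvalues for $S$ outside a proper algebraic set. On each half-line, $\gamma(z^THz<0)$ is non-increasing in $s$, and strictly decreasing while it lies in $(0,1)$. So it equals $q$ at most once.

*Property (R2).* Fix $\xi$, and let $b$ depend on $s$ as above. Taylor's formula gives

$$f_{S,b}(\xi+rv)-f_{S,b}(\xi)=r^2\big(h(r,v)+s\big),\qquad h(r,v)=\int_0^1(1-\tau)\,v^T\nabla^2f_1(\xi+\tau rv)\,v\,d\tau .$$

The function $h$ is smooth on $[0,\infty)\times\mathbb S^{d-1}$. Since $f_1$ is bounded below, $h(r,v)\ge-C/r$ for $r\ge1$. So $\{h\le-s\}$ is compact for $s>0$.

The sub-level set at the critical level is $K_s=\{\xi+rv:r>0,\ h(r,v)<-s\}$. By Sard's theorem, $-s$ is a regular value of $h$ and of $h(0,\cdot)$ for all $s$ in an open set of full measure. For these $s$, the function $P_\theta(K_s)$ is smooth in $(\theta,s)$.

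If $P_\theta(K_s)=q$, then $\{h=-s\}$ is a non-empty hypersurface transversal to the boundary. So $\partial_sP_\theta(K_s)<0$ by (8). The solutions of $P_\theta(K_s)=q$ are therefore covered by countably many graphs of smooth functions $s(\theta)$. If $\theta$ is a zero of $V$ with $Q(\theta)=f_{S,b}(\xi)$, then also $\nabla_\theta P_\theta(K_s)=0$. So $s$ is a critical value of one of these functions. By Sard's theorem such $s$ form a null set.

*Property (R3).* For $\lambda=(b,s,y)$ put $k=f_1+b^Tx+s|x|^2-y$ and $K_\lambda=\{k<0\}$. Restrict $\lambda$ to the open set where $s>0$ and $0$ is a regular value of $k$. There the map

$$\Gamma(\theta,\lambda)=\big(P_\theta(K_\lambda)-q,\ \nabla_\theta P_\theta(K_\lambda)\big)\in\mathbb R^{d+2}$$

is smooth.

Let $\mathcal P$ be the span of $1,x_1,\dots,x_d,|x|^2$. Up to the constant $q$, the components of $\Gamma$ are $\int_{K_\lambda}\pi_j\,p_\theta$, where the $\pi_j$ form a basis of $\mathcal P$. The derivatives of $k$ with respect to $\lambda$ also form a basis of $\mathcal P$. By (8), the matrix $-\partial_\lambda\Gamma$ represents the bilinear form

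$$(\pi,\pi')\mapsto\int_{\partial K_\lambda}\pi\,\pi'\,\frac{p_\theta}{|\nabla_xk|}$$

in these two bases. It is invertible unless some non-zero $\pi\in\mathcal P$ vanishes on $\partial K_\lambda$.

Suppose that this happens at a zero of $\Gamma$. Then $K_\lambda$ is a non-empty bounded open set whose boundary lies in a sphere or a hyperplane. So $K_\lambda$ is a ball. Lemma 2, with the origin at its center, gives $\nabla_\theta P_\theta(K_\lambda)\ne0$, a contradiction.

Hence $\Gamma^{-1}(0)$ is a manifold of dimension $d+1$. Suppose that at one of its points $\nabla^2_\theta P_\theta(K_\lambda)$ has a kernel vector $\vartheta\ne0$. Then $(\vartheta,0)$ is a tangent vector, so the point is critical for the projection to $(b,s)\in\mathbb R^{d+1}$. By Sard's theorem the critical values of this projection form a null set. ■

The next lemma is the cone argument behind the stable manifold theorem, which is used in [9] to show that gradient descent avoids saddles. We need a version that does not refer to an equilibrium, since $V$ need not be differentiable at $\sigma=0$.

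**Lemma 8.** *Let $f$ be continuous and coercive, and let the matrix $J$ have an eigenvalue with positive real part. There is $\varepsilon(J)>0$ with the following property. Let $U\subset\Theta$ be bounded, open and convex, and let $V$ be $C^1$ on $U$ with $|DV-J|\le\varepsilon(J)$. Then the initial states of trajectories that eventually stay in $U$ form a null set.*

*Proof.* Choose $\tau>0$ below the largest real part of an eigenvalue of $J$, and different from all these real parts. Solve Lyapunov's equation on the stable and on the unstable subspace of $J-\tau I$. This gives a symmetric matrix $R$ with $v^TR(J-\tau I)v\ge|v|^2$ for all $v$, such that $N(v)=v^TRv$ is positive at some vector $v_0$. Put $\varepsilon(J)=1/|R|$.

The difference $v$ of two trajectories staying in $U$ solves $\dot v=J(t)v$, with $|J(t)-J|\le\varepsilon(J)$ by convexity. Therefore $\frac d{dt}N(v)\ge2\tau N(v)$. Since $v$ is bounded, $N(v(0))\le0$.

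So the Borel set of points whose forward trajectory stays in $U$ meets each line of direction $v_0$ at most once. It is a null set by Fubini's theorem. Its images under the locally Lipschitz maps $\phi^{-n}$, $n\in\mathbb N$, are null sets too. ■

**Lemma 9.** *Let $f$ be regular, and let $x^*$ be a critical point that is not a local minimum. The initial states of trajectories converging to $(x^*,0)$ form a null set.*

*Proof.* Assume $x^*=0$, $f(0)=0$, and $H$ diagonal with $h_1<0$. By Lemmas 4 and 6, along such a trajectory $a(t)$ converges to one of finitely many zeros $a^*$ of $G$. Fix a zero that occurs in this way. Put $\theta^*=(a^*,1)$, $y^*=Q^0(\theta^*)\ne0$ and $J=DV^0(\theta^*)$.

Since $\sigma\to0$ and $\dot\sigma/\sigma\to B^0(\theta^*)$, we have $B^0(\theta^*)\le0$. Since $\alpha_1<0$, equation (7) gives $a_1^*=0$. The first component of $V^0$ is $-\alpha_1(\mu/\sigma)\mu_1$. So the first row of $J$ is $(-\alpha_1(a^*),0,\dots,0)$, and $J$ has a positive eigenvalue.

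For every $\delta>0$ the trajectory eventually stays in the convex set

$$U_\delta=\{0<\sigma<\delta,\ |\mu-\sigma a^*|<\delta\sigma\}.$$

By Lemma 8 it suffices to show that $V$ is $C^1$ on $U_\delta$ for small $\delta$, and that $\sup_{U_\delta}|DV-J|\to0$ as $\delta\to0$.

Put $f^r(x)=f(rx)/r^2$ for $r>0$. Together with $f^0$, this is a smooth function of $(r,x)$ for $r\ge0$. For small $\varepsilon$, the compact set $\{|f|\le\varepsilon\}$ contains only critical points of value zero, and these are non-degenerate. On this set we therefore have $|\nabla f|^2\ge c|f|$ and $|\nabla^2f|\le C$. Both inequalities are invariant under the rescaling.

Choose a smooth function $\chi$ with compact support in $\mathbb R\setminus\{0\}$ and $\chi=1$ near $y^*$. Define

$$X^r=\chi(f^r)\,\frac{\nabla f^r}{|\nabla f^r|^2},$$

extended by zero. By the two inequalities, $X^r$ and $\operatorname{div}X^r$ are bounded uniformly in $x$ and in small $r\ge0$. They are also continuous in $(r,x)$.

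Let $\rho_\theta$ be $p_\theta$ or one of its $\theta$-derivatives. For $y$ near $y^*$, the coarea formula and the divergence theorem give

$$\partial_y\int_{f^r<y}\rho_\theta=\int_{f^r=y}\frac{\rho_\theta}{|\nabla f^r|}=\int_{f^r<y}\operatorname{div}(\rho_\theta X^r).$$

For $r=0$ the domain is unbounded, but there is no contribution from infinity because $\rho_\theta$ has Gaussian decay. By dominated convergence, the right side and $\int_{f^r<y}\rho_\theta$ are continuous in $(r,\theta,y)$.

Thus $u^r$ and $\operatorname{grad}u^r$ are $C^1$ in $(\theta,y)$ near $(\theta^*,y^*)$, and they and their derivatives are jointly continuous up to $r=0$. Since $\partial_yu^0(\theta^*,y^*)>0$, the implicit function theorem shows that $V^r$ is $C^1$ near $\theta^*$, and that $DV^r(\theta)\to J$ as $(r,\theta)\to(0,\theta^*)$.

Finally, $V(r\theta)=rV^r(\theta)$ implies $DV(\mu,\sigma)=DV^r(\mu/\sigma,1)$ with $r=\sigma$. This proves the claim. ■

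It remains to exclude limits with positive step size. Here the heat equation (4) supplies the instability.

**Theorem 2.** *Consider truncation selection with $q<1/2$. On a regular function every trajectory converges, either to a zero of $V$ in $\Theta$ or to the Dirac peak over a critical point. For almost every $\theta_0\in\Theta$, the trajectory $\phi^t(\theta_0)$ converges linearly to the Dirac peak over a local minimum.*

*In particular, these statements hold on $f_{S,b}$ for every smooth $f$ that is bounded below and almost every $(S,b)$.*

*Proof.* By Lemma 5, the compact set $\{f\le Q(\theta_0)\}$ has probability at least $q$ at all times $t\ge0$. This bounds first $\sigma$ and then $\mu$. So the set $\Omega$ of accumulation points of the trajectory in $\mathbb R^d\times[0,\infty)$ is non-empty, compact and connected.

Suppose first that $\Omega$ meets $\Theta$. The set $\Omega\cap\Theta$ is invariant, and $Q$ is constant on it. By Lemma 5 it consists of zeros of $V$.

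At any zero of $V$, property (R2) and (8) show that $u$ is smooth with $\partial_yu>0$. So $Q$ and $V$ are smooth nearby. At the zero itself $\nabla Q=-\nabla_\theta u/\partial_yu=0$, and therefore

$$DV=\sigma^2\Lambda\,\nabla_\theta^2u .$$

By (R3) the zeros are isolated, hence countable. In particular $\Omega$ is a single zero.

By (4), it holds $\Delta_\mu u=\partial_\sigma u/\sigma=0$ at a zero. So the $\mu$-block of $\nabla^2_\theta u$ has trace zero, and $\nabla_\theta^2u$ is not negative definite. Being non-singular, it has a positive eigenvalue. The same is true of $DV$, which is similar to $\sigma^2\Lambda^{1/2}\nabla^2_\theta u\,\Lambda^{1/2}$. By Lemma 8, each zero attracts only a null set.

Suppose now that $\Omega$ does not meet $\Theta$. Then $\sigma\to0$. By Lemma 3(b), $\Omega$ consists of Dirac peaks over critical points. These are isolated, so $\Omega$ is a single such peak. By Lemma 9, the countably many critical points that are not local minima attract only a null set. At a local minimum the Hessian is positive definite, and the convergence is linear by Lemma 4.

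The last statement follows from Lemma 7. ■

### 3.5 Smooth Unimodal Objective Functions

We return to arbitrary weights and let $d\ge2$. A *deformed sphere function* is a function $f(x)=|\Psi(x)|^2$, where $\Psi$ is a smooth diffeomorphism of $\mathbb R^d$ that equals the identity outside a compact set. It has a single critical point, which is a non-degenerate minimum.

Such functions can imitate a noisy objective. Let

$$R(x,y)=y+\sum_j\psi_j(y)\chi_j(x),\qquad y\in[0,1],$$

where the sum is finite, $\psi_j\in C_c^\infty(0,1)$, $\chi_j\in C_c(\mathbb R^d)$, and $\partial_yR\ge1/2$. Then $R(x,\cdot)$ is a distribution function on $[0,1]$ for each $x$. Put $\bar u(\theta,y)=\int R(x,y)p_\theta(x)\,dx$. Define $\bar Q_q$ by $\bar u(\theta,\bar Q_q(\theta))=q$, and define the smooth field $\bar V$ by (3).

**Lemma 10.** *There are deformed sphere functions $f_n$ whose IGO vector fields converge to $\bar V$, uniformly on compact subsets of $\Theta$.*

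*Proof.* For $d\ge2$, a compactly supported diffeomorphism can send any finite tuple of distinct points to any other tuple of the same length [10]. It follows that finitely many disjoint closed balls can be mapped into arbitrarily prescribed non-empty open sets. To see this, send the centers to distinct points of these sets. Then precompose with radial maps, supported in disjoint neighborhoods of the balls, that shrink each ball close to its center.

Divide $[-n,n]^d$ into cubes of side $1/n$, and each cube into $n$ slabs of equal volume. In the interior of each slab choose finitely many disjoint closed balls that cover a fraction of at least $1-1/n$ of it. Choose $f_n=|\Psi_n|^2$ such that, on the balls in the $j$-th slab of the cube with center $x_0$,

$$0<f_n<1\qquad\text{and}\qquad\frac{j-1}n<R(x_0,f_n)<\frac jn .$$

For $y\in(0,1)$, the fraction of this cube on which $f_n<y$ differs from $R(x_0,y)$ by at most $2/n$. The functions $p_\theta$ and $\nabla_\theta p_\theta$ are continuous and integrable, and $R$ is uniformly continuous. Hence $u_n\to\bar u$ and $\operatorname{grad}u_n\to\operatorname{grad}\bar u$ pointwise.

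Take $y=\bar Q_q(\theta)$. Then $u_n(\theta,y)\to q$. So $\{f_n<y\}$ differs from the sub-level set of probability $q$ by a set whose probability tends to zero. By (5) and dominated convergence, $V_n(\theta)\to\bar V(\theta)$. The fields $V_n$ are locally equicontinuous by Lemma 1(a), so the convergence is locally uniform. ■

**Theorem 3.** *Let $d\ge2$. For every weight function there is a deformed sphere function $f$ such that the following holds on $f$, and on $f_{S,b}$ for all sufficiently small $(S,b)$.*

*(a) The flow has a stationary point with $\sigma>0$.*

*(b) Unless the weight function is a truncation, there is a compact ellipsoid in $\Theta$, with non-empty interior, that no trajectory leaves.*

*Proof.* Let $\theta_0=(0,1)$. We construct $\bar V$ with $\bar V(\theta_0)=0$ and $D\bar V(\theta_0)$ non-singular. In case (b), all eigenvalues of $D\bar V(\theta_0)$ will have negative real part.

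This suffices. The field $\bar V$ then has non-zero Brouwer degree on a small ball around $\theta_0$. In case (b), it also points strictly inwards on the boundary of a small Lyapunov ellipsoid. Both properties persist under uniformly small perturbations of the field. Lemma 10 transfers them to a deformed sphere function $f$. For small $(S,b)$ the function $f_{S,b}$ still has a single critical point, so it is diffuse. By Lemma 1, its field converges locally uniformly to that of $f$ as $(S,b)\to0$.

For $\chi\in C_c(\mathbb R^d)$ put $\hat\chi(\theta)=\int\chi\,p_\theta$. At $\theta_0$, the functions

$$p_\theta,\quad\partial_{\mu_i}p_\theta,\quad\partial_{\mu_i}\partial_{\mu_j}p_\theta\ \ (i\le j),\quad\partial_\sigma\partial_{\mu_i}p_\theta,\quad\partial_\sigma^2p_\theta$$

equal $p_\theta$ times polynomials with leading terms $1$, $x_i$, $x_ix_j$, $x_i|x|^2$, $|x|^4$. They are thus linearly independent. So the value, gradient and Hessian of $\hat\chi$ at $\theta_0$ can be prescribed freely, subject only to $\partial_\sigma\hat\chi=\Delta_\mu\hat\chi$.

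Let $\tau>0$, and let $Y$ be a symmetric $(d+1)\times(d+1)$ matrix whose $\mu$-block has trace zero. Choose $\chi_0,\chi_1,\chi_2$ such that, at $\theta_0$,

$$\hat\chi_j=0,\qquad\nabla\hat\chi_0=0,\qquad\nabla^2\hat\chi_0=Y,\qquad\nabla\hat\chi_1=\tau e_1,\qquad\nabla\hat\chi_2=e_\sigma .$$

Let $\psi_0,\psi_1,\psi_2\in C_c^\infty(0,1)$ satisfy $\int\psi_0\,dg=1$ and $\int\psi_1\,dg=\int\psi_2\,dg=0$. Put

$$R=y+\varepsilon^2\psi_0\chi_0+\varepsilon\psi_1\chi_1+\varepsilon\psi_2\chi_2 .$$

The number $\varepsilon>0$ is chosen last, so small that $\partial_yR\ge1/2$.

Write $m=\tau\psi_1e_1+\psi_2e_\sigma$. At $\theta_0$ we have $\bar u=y$, $\nabla_\theta\bar u=\varepsilon m(y)$, $\bar Q_q=q$ and $\nabla\bar Q_q=-\varepsilon m(q)$. Therefore

$$\bar V(\theta_0)=0,\qquad D\bar V(\theta_0)=\varepsilon^2\Lambda\Big(Y-\int m'\,m^T\,dg\Big).\tag{9}$$

For truncation selection take $\psi_1=\psi_2=0$ and $Y=\operatorname{diag}(d-1,-1,\dots,-1,1)$. Then (9) is non-singular.

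Otherwise the support of $g$ in $(0,1)$ has at least two points. Put $k_{ij}=\int\psi_i'\psi_j\,dg$ and $k=(k_{21}-k_{12})/2$. We take $\psi_2=\zeta\psi_1$ with smooth $\zeta$, so that $2k=\int\zeta'\psi_1^2\,dg$. We can arrange $k>0$ as follows.

- If the support has at least three points, let $\zeta(y)=y$. Take three bump functions with disjoint supports, centered at such points. Let $\psi_1$ be a non-trivial combination of them with $\int\psi_1\,dg=\int y\,\psi_1\,dg=0$.
- If the support has two points, let $\psi_1$ be non-zero at both, with $\int\psi_1\,dg=0$. Let $\zeta$ have value $0$ and slope $1$ at both.

Now choose

$$Y_{11}=(d-1)\tau^2,\qquad Y_{ii}=-\tau^2\ \ (2\le i\le d),\qquad Y_{1\sigma}=Y_{\sigma1}=\tau\,\frac{k_{12}+k_{21}}2,\qquad Y_{\sigma\sigma}=k_{22}-\tau,$$

and let all other entries vanish. By (9), the matrix $\varepsilon^{-2}D\bar V(\theta_0)$ acts as $-\tau^2$ on $e_2,\dots,e_d$. On the span of $e_1$ and $e_\sigma$ it acts as

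$$\begin{pmatrix}\kappa\tau^2&k\tau\\-\eta k\tau&-\eta\tau\end{pmatrix},\qquad\kappa=d-1-k_{11}.$$

For small $\tau$, the trace $\kappa\tau^2-\eta\tau$ is negative and the determinant $\eta\tau^2(k^2-\kappa\tau)$ is positive. So all eigenvalues have negative real part. ■

Let $\mathcal U$ be the class of smooth coercive functions that have exactly one critical point, a non-singular Hessian at this point, and $|\nabla f(x)|\ge c|x|$ for large $|x|$. It contains all deformed sphere functions. If $f\in\mathcal U$, then $f_{S,b}\in\mathcal U$ for all small $(S,b)$. Indeed, the growth condition and compactness exclude critical points away from the optimum, and the implicit function theorem applies near it.

**Corollary 1.** *Let $d\ge2$ and $L>0$. The following statements are equivalent.*

*(i) The weight function is a truncation.*

*(ii) For every $f\in\mathcal U$ and almost every sufficiently small $(S,b)$, almost every trajectory on $f_{S,b}$ converges to the Dirac peak over its global optimum.*

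*Proof.* A truncation with $L>0$ has $q<1/2$, so Theorem 2 gives (ii). For every other weight function, Theorem 3(b) contradicts (ii). ■

## 4 Discussion

Global convergence of the isotropic IGO flow does not depend on the objective being quadratic or convex. On star-unimodal problems it follows from the behavior of Gaussian measures under dilation, and only the sign of $L$ matters. On general smooth problems it follows from the monotonicity of the quantile and from the heat equation, which makes every non-degenerate stationary search distribution unstable.

The second argument is specific to truncation selection. As soon as two quantiles are mixed, the integral in (9) can have an antisymmetric part, and the resulting rotation can stabilize a distribution that never collapses.

Several questions remain open. We do not know whether the almost-everywhere conclusion of Theorem 2 survives without the regularity conditions. The linear rates come from compactness and are not explicit in the dimension. Finally, all results concern the flow. Carrying them over to finite populations and positive learning rates, for example with the method of [2], is a separate task.
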